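# On a Polynomial Gap Between Activation Functions of Single Hidden Layer Feedforward Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Activation functions are compared for networks with one hidden layer, $d\ge2$ inputs and unrestricted real weights. Errors are measured in $L^p$ on a cube, $2\le p\le\infty$. For each $\beta>0$ we construct a function of Lipschitz order $\beta$ whose error of best approximation by $n$ logistic, ELU, softplus, SiLU or GELU neurons has exact order $n^{-\beta/(d-1)}$. No activation function gives a better order. For the same function, the error is at least of order $n^{-\beta/d}$ for splines with finitely many knots (including all integer powers of ReLU), for rational functions without real poles, and for the inverse tangent. For functions of two inputs the gap is quadratic, and it already occurs at fixed accuracy: some bounded logistic networks with $n$ neurons can only be approximated by ReLU networks with at least $cn^2$ neurons. The lower bound has no logarithmic factor, so it also shows that the multivariate Jackson estimate for the inverse tangent is sharp for these $p$.

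## 1 Introduction

A network with $d$ input nodes, one hidden layer of $n$ neurons and activation function $\sigma$ computes an element of
$$\Phi_{n,\sigma}:=\Big\{x\mapsto\sum_{k=1}^n a_k\sigma(w_k\cdot x+c_k):\ a_k,c_k\in\mathbb R,\ w_k\in\mathbb R^d\Big\}.$$
All activation functions are assumed to be Borel measurable and locally bounded. We work on $\Omega:=[-1,1]^d$ with the error of best approximation
$$E(\Phi_{n,\sigma},f)_p:=\inf\{\|f-g\|_{L^p(\Omega)}:g\in\Phi_{n,\sigma}\}.$$
The $r$th uniform modulus of smoothness on $\Omega$ is denoted by $\omega_r(f,\delta)$. A continuous function belongs to $\operatorname{Lip}\beta$ if $\omega_r(f,\delta)=O(\delta^\beta)$ for an integer $r>\beta$.

Two families of activation functions will be compared.

We call $\sigma$ **locally nearly exponential** if $e^t$ is a locally uniform limit of functions $a\sigma(bt+c)+a_0$. This is a local form of Ritter's condition [17]. It is immediate for the ELU function. For the logistic function $\sigma_l(t)=1/(1+e^{-t})$, the softplus function $\ln(1+e^t)$ and the SiLU function $t\sigma_l(t)$, one has $\sigma(t+c)/\sigma(c)\to e^t$ as $c\to-\infty$. For the normal distribution function and for GELU, one has $\sigma(c+t/|c|)/\sigma(c)\to e^t$.

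We call $\sigma$ **of rational type** if there are an integer $m\ge0$ and real polynomials $Q\ne0$ and $P$ such that
$$Q\,\sigma^{(m)}=P\quad\text{in the sense of distributions.}\tag{1.1}$$
A piecewise polynomial of degree less than $m$ with finitely many knots $t_i$ satisfies (1.1) with $Q=\prod_i(t-t_i)^m$ and $P=0$. This covers the Heaviside function, the cut function and all integer powers of ReLU. Rational functions without real poles ($m=0$) and the inverse tangent ($m=1$) are also of rational type.

Known error bounds suggest that the two families are equally strong. If $\sigma$ is infinitely differentiable and not a polynomial on some interval, then
$$E(\Phi_{n,\sigma},f)_\infty\le C\,\omega_r(f,n^{-1/d})\tag{1.2}$$
for large $n$, see Mhaskar [13] and Goebbels [6]. Splines reach the same order on classes whose smoothness is not too large for their degree [12, 16]. For $d=1$, Goebbels [5] proved sharpness for splines and the inverse tangent by counting sign changes. For the logistic function, and for splines in several variables, the lower bounds of Maiorov and Meir [10] have order $(n\ln n)^{-\beta/d}$, see also [5, 6]. Sums of $n$ arbitrary ridge functions have the better worst case order $n^{-\beta/(d-1)}$ on Sobolev classes [9]. That order is attained by a specially constructed sigmoid function [11].

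These results concern the worst function of a class. For individual functions, a familiar difference between activations is saturation: splines of fixed degree approximate $x^r$ only at a limited rate, as discussed in [5]. This difference disappears when the degree is raised. For deep networks, broad equivalences between activation functions are known [3, 7]. Sigmoid and threshold circuits were separated in [8] with a growing number of Boolean inputs.

We show that in every fixed dimension $d\ge2$ the two families differ by a power of $n$, and that saturation is not the reason. Theorem 4.1 gives, for each $\beta>0$, one function $f\in\operatorname{Lip}\beta$ such that, for $2\le p\le\infty$,
$$E(\Phi_{n,\sigma},f)_p\asymp n^{-\beta/(d-1)}\quad\text{for every locally nearly exponential }\sigma,$$
$$E(\Phi_{n,\sigma},f)_p\ge c\,n^{-\beta/d}\quad\text{for every }\sigma\text{ of rational type.}$$
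On this function, the logistic function is as good as any activation can be. The inverse tangent, which is also an analytic sigmoid function, only reaches the worst case order (1.2). We are not aware of an earlier separation of this kind.

The reason is that real exponentials can be shared between waves. About $N^{d-1}$ of them reproduce all plane waves whose frequencies lie on a suitable hypersurface of size $N$ (Section 2). Neurons of rational type pay separately for each of the $N$ oscillations in each of the $N^{d-1}$ directions (Section 3). Section 4 combines the two estimates and applies them to the Helmholtz equation.

Throughout, $d\ge2$, $S$ is the unit sphere of $\mathbb R^d$, and $d\theta$ is its normalized surface measure. Positive constants $c,C$ may change from line to line. They never depend on $n$, on the frequency $N$, or on the weights of a network.

## 2 Direct estimates for waves

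A *real exponential* is a function $e^{w\cdot x}$ with $w\in\mathbb R^d$. If $\sigma$ is locally nearly exponential, every real linear combination of $n$ real exponentials lies in the uniform closure of $\Phi_{n+1,\sigma}$ on $\Omega$. The additional neuron supplies a constant.

We interpolate with respect to the weight $w$ and evaluate the interpolant at imaginary weights. Differences with respect to weights are also the basis of (1.2). Here the weights stay on a hypersurface, which saves one dimension. For $v\in\mathbb R^{d-1}$ let
$$\xi(v):=(v_1,\dots,v_{d-1},v_1^3).$$

**Lemma 2.1 (Frequencies on a Cubic).** There is a constant $C_0\ge1$ with the following property. For $N\ge1$ and each integer $L\ge C_0N$ there are $L^{d-1}$ real exponentials whose complex span has uniform distance at most $C2^{-L/2}$ on $\Omega$ from every function $e^{iN\xi(v)\cdot x}$, $v\in[-2,2]^{d-1}$.

*Proof.* Put $\zeta(u):=(u_1,\dots,u_{d-1},-u_1^3)$ for $u\in\mathbb C^{d-1}$. Then $\zeta(u)$ is real for real $u$, and $\zeta(iv)=i\xi(v)$. For $x\in\Omega$, the entire function $G(u):=e^{N\zeta(u)\cdot x}$ is bounded by $e^{CN}$ on the polydisc $|u_j|\le7$.

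Choose $L$ distinct nodes in $[-1,1]$, and let $\pi_L$ be the monic polynomial with these zeros. By Hermite's formula in each variable, the tensor product interpolant of $G$ is
$$(IG)(z)=\frac1{(2\pi i)^{d-1}}\oint_{|u_j|=7}G(u)\prod_{j=1}^{d-1}\Big(1-\frac{\pi_L(z_j)}{\pi_L(u_j)}\Big)\frac{du_j}{u_j-z_j}.$$
For $|z_j|\le2$ we have $|\pi_L(z_j)/\pi_L(u_j)|\le(3/6)^L$. Comparison with Cauchy's formula gives
$$|G(z)-(IG)(z)|\le C2^{-L}\max_{|u_j|=7}|G(u)|.\tag{2.1}$$
The value $(IG)(iv)$ is a linear combination of the values of $G$ at $L^{d-1}$ real points, with coefficients independent of $x$. Now choose $C_0$ large. $\square$

The sphere cannot be treated in the same way, because $w\cdot w=-N^2$ has no real solution. A logarithmic factor is enough to overcome this.

**Lemma 2.2 (Frequencies on a Sphere).** Let $q>0$. For $N\ge2$ there are at most $C_qN^{d-1}\ln N$ real exponentials whose complex span has uniform distance at most $N^{-q}$ on $\Omega$ from every function $e^{iN\theta\cdot x}$, $\theta\in S$.

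*Proof.* Spherical coordinates give an entire map $\vartheta:\mathbb C^{d-1}\to\mathbb C^d$ that is real for real arguments and maps $[0,1]^{d-1}$ onto $S$. Let $Y:=(q+1)\ln N+\ln(4d)$. For $|z|<1$ define
$$y(z):=\frac{-z^2}{1+z^2},\qquad \mu(z):=\frac{6Y}{Y+y(z)}-2,\qquad \lambda(z):=\frac2{\sqrt\pi}\int_0^{z/\sqrt{1+z^2}}e^{s^2}\,ds.$$
These functions are holomorphic, and they are real for real $z$. Since $\operatorname{Re}y(z)>-1/2$, we have $|\mu|\le14$. On the segment of integration, $\operatorname{Re}s^2\le1/2$. One integration by parts on the part where $|s|\ge1$ therefore shows that $\lambda$ is bounded. Hence
$$w(z,u):=N\lambda(z)\,\vartheta(\mu(z),u),\qquad u\in\mathbb C^{d-2},$$
is real for real arguments and satisfies $|w|\le CN$ for $|z|<1$, $|u_j|\le7$.

As $y$ runs through $[Y,2Y]$, the points $z=i\sqrt{y/(1+y)}$ satisfy $y(z)=y$ and $1-|z|\ge1/(6Y)$, and $\mu(z)$ runs through $[0,1]$. So every $\theta\in S$ equals $\vartheta(\mu(z),u)$ for such a $z$ and some $u\in[0,1]^{d-2}$. There $\lambda(z)=i\operatorname{erf}\sqrt y$, and $0\le1-\operatorname{erf}\sqrt y\le e^{-Y}$ gives
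$$|e^{w(z,u)\cdot x}-e^{iN\theta\cdot x}|\le N\sqrt d\,e^{-Y}\le N^{-q}/4.$$

We now make three replacements, each with error at most $N^{-q}/4$.

1. Interpolate $e^{w(z,u)\cdot x}$ in $u$, with $L=O(N)$ real nodes per variable, using (2.1). The interpolant is bounded by $e^{CN}+1$ for all $|z|<1$. This step is omitted if $d=2$.
2. Replace the interpolant by its Taylor polynomial in $z$ of degree less than $L'$. The error is at most $6Y(e^{CN}+1)e^{-L'/(6Y)}$, so $L'=O(NY)$ suffices.
3. Replace Taylor interpolation by Lagrange interpolation at $L'$ distinct real nodes close enough to $0$. Convergence is uniform on bounded sets of holomorphic functions.

The result is a linear combination of $L'L^{d-2}$ real exponentials that do not depend on $\theta$. $\square$

## 3 A Resonance Theorem for Arbitrary Weights

In several variables, sign changes are replaced by a test function that annihilates every neuron of a given network. The annihilation has to be exact, since the outer weights are unbounded.

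We construct the test function through its Radon transform. The Helgason–Ludwig range theorem [14, Theorem II.4.2] is used in the following form. Let $\tau\in C^\infty(S\times\mathbb R)$ vanish for $|t|\ge1/2$ and satisfy $\tau(-\theta,-t)=\tau(\theta,t)$. Suppose that, for every $j\ge0$, the moment $\int t^j\tau(\theta,t)\,dt$ is the restriction to $S$ of a homogeneous polynomial of degree $j$. Then $\tau$ is the Radon transform of a smooth function $\nu$ supported in $|x|\le1/2$. That is,
$$\int\nu(x)\phi(\theta\cdot x)\,dx=\int\tau(\theta,t)\phi(t)\,dt\tag{3.1}$$
for all $\theta\in S$ and all locally integrable $\phi$. With $\hat\tau(\theta,s):=\int\tau(\theta,t)e^{ist}dt$, Plancherel's theorem gives
$$\|\nu\|_2^2=c_d\int_S\int_{\mathbb R}|\hat\tau(\theta,s)|^2|s|^{d-1}\,ds\,d\theta.\tag{3.2}$$

An ordinary cut-off function would destroy the moment conditions. We use a polynomial one. Its construction is that of the noise space polynomial in frequency estimation, cf. [2, 18].

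**Lemma 3.1 (Polynomial Cut-off).** Let $M\in\mathbb N$, let $\theta_1,\dots,\theta_K\in S$, and let $Q_1,\dots,Q_K$ be real polynomials. Put $\ell_k:=2\deg Q_k$ if $Q_k\ne0$, and $\ell_k:=2M+1$ if $Q_k=0$. There is a real polynomial $U(\theta,t)$, of degree at most $2M$ in $\theta$ and at most $2M$ in $t$, such that

- $0\le U\le1$ on $S\times[-1,1]$,
- each $U(\theta_k,\cdot)$ is a polynomial multiple of $Q_k$,
- $\displaystyle\int_S\int_{-1}^1(1-U)\,dt\,d\theta\le CM^{-d}\sum_{k=1}^K\ell_k$.

*Proof.* Let $\mathcal H$ be the complex span of the functions $R(\theta)e^{il\varphi}$, where $R$ is a polynomial of degree at most $M$ and $|l|\le M$. Equip it with the inner product of the uniform probability measure on $S\times[-\pi,\pi]$. Its dimension $D$ is at least $cM^d$. By rotation invariance, every orthonormal basis satisfies $\sum_{j=1}^D|q_j|^2\equiv D$.

Let $\mathcal H_0$ consist of all $q\in\mathcal H$ for which each $q(\theta_k,\cdot)$ is the product of $Q_k(\cos\varphi)$ and a trigonometric polynomial. The $k$th requirement amounts to at most $\ell_k$ linear conditions. For $Q_k\neq0$ this holds because the Laurent polynomials modulo $Q_k((z+z^{-1})/2)$ form a space of dimension $2\deg Q_k$.

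Take an orthonormal basis $(q_j)$ of $\mathcal H_0$ and put $U_0:=D^{-1}\sum_j|q_j|^2$. Extending the basis to one of $\mathcal H$ shows that $0\le U_0\le1$. The mean of $1-U_0$ is $\operatorname{codim}(\mathcal H_0)/D\le\sum_k\ell_k/D$. Define $U$ by
$$U(\theta,\cos\varphi):=\tfrac12\big(U_0(\theta,\varphi)+U_0(\theta,-\varphi)\big).$$
At $\theta=\theta_k$ this is $Q_k(\cos\varphi)$ times an even trigonometric polynomial, which proves divisibility. The integral estimate follows from $|dt|\le|d\varphi|$. $\square$

Let $A\ge0$, $\gamma$ and $\varrho$ be smooth real functions on $S$. Assume that
$$1\le\varrho\le\tfrac32,\qquad A(\theta_0)>0,\qquad\nabla_S\gamma(\theta_0)=0\tag{3.3}$$
for some $\theta_0\in S$. The resonance elements are
$$H_N(x):=N^{(d-1)/2}\int_SA(\theta)\,e^{iN(\gamma(\theta)+\varrho(\theta)\,\theta\cdot x)}\,d\theta,\qquad N\ge1.\tag{3.4}$$

**Theorem 3.1 (Resonance).** Assume (3.3). Let either $\sigma$ be arbitrary and $\kappa:=d-1$, or $\sigma$ be of rational type and $\kappa:=d$. There are constants $c>0$ and $N_0$ with the following property. For $N\ge N_0$, $n\le cN^\kappa$ and $g\in\Phi_{n,\sigma}$, there is a complex function $\nu$ supported in $|x|\le1/2$ such that
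$$\|\nu\|_2\le1,\qquad\int g\nu=0,\qquad\Big|\int H_N\nu\Big|\ge c.\tag{3.5}$$
Moreover, for every $j\in\mathbb N$ and every $N'\ge1$ with $N'\notin(N/2,2N)$,
$$\Big|\int H_{N'}\nu\Big|\le C_j\max\{N,N'\}^{-j},\tag{3.6}$$
where $C_j$ does not depend on $N$, $N'$ or $g$.

*Proof.* If $\kappa=d$, take $m,P,Q$ from (1.1). If $\kappa=d-1$, put $m:=0$ and $P:=Q:=0$. Let $M:=\lfloor N/40\rfloor$ and $\Psi(\theta,t):=\gamma(\theta)+\varrho(\theta)t$. A number $0<\delta\le1/4$, independent of $N$ and $g$, is fixed in Step 2.

*Step 1: a profile with vanishing moments.* Choose a probability density $\chi\in C_c^\infty(-\delta,\delta)$. For $\eta\in S$ let
$$\chi_\eta(t):=2^{-6M}\sum_{l=-3M}^{3M}\binom{6M}{3M+l}\chi\Big(t-\frac{l\pi}{N\varrho(\eta)}\Big).$$
This is a probability density whose derivatives obey the same uniform bounds as those of $\chi$. It is supported in $|t|\le\delta+3\pi/40<1/2$. The variance of the binomial distribution gives
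$$\int|t|\chi_\eta(t)\,dt\le\delta+N^{-1/2}.\tag{3.7}$$
Up to sign and the factor $2^{-6M}$, the function $\chi_\eta(t)e^{-iN\varrho(\eta)t}$ is a central difference of order $6M$ of $\chi(t)e^{-iN\varrho(\eta)t}$. It is therefore orthogonal to all polynomials of degree less than $6M$.

Let $J\ge0$ be a Jackson kernel on the sphere, that is, a polynomial of degree at most $M$ with
$$\int_SJ(\theta\cdot\eta)\,d\theta=1,\qquad\int_S|\theta-\eta|^2J(\theta\cdot\eta)\,d\theta\le CN^{-2}.\tag{3.8}$$
One can take $J(\cos\varphi)$ proportional to $(\sin(L\varphi/2)/\sin(\varphi/2))^{2d}$ with $L=\lfloor M/d\rfloor$. Let $B$ be the uniform probability density on the cap $|\eta-\theta_0|\le\delta$, and put
$$F(\theta,t):=\int_SJ(\theta\cdot\eta)B(\eta)\chi_\eta(t)e^{-iN\Psi(\eta,t)}\,d\eta.$$
Then $F$ is a polynomial of degree at most $M$ in $\theta$. As a function of $t$, it is smooth, supported in $(-1/2,1/2)$, and orthogonal to polynomials of degree less than $6M$. Also,
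$$|\partial_t^jF|\le C_{j,\delta}N^j,\qquad j\ge0.\tag{3.9}$$

*Step 2: correlation with the wave.* Consider
$$I_0:=\int_S\int A(\theta)\varrho(\theta)^me^{iN\Psi(\theta,t)}F(\theta,t)\,dt\,d\theta.$$
This is the mean of $A(\theta)\varrho(\theta)^me^{iN(\Psi(\theta,t)-\Psi(\eta,t))}$ with respect to the probability density $J(\theta\cdot\eta)B(\eta)\chi_\eta(t)$. Since $\nabla_S\gamma(\theta_0)=0$, we have on the support of that density
$$|\Psi(\theta,t)-\Psi(\eta,t)|\le C|\theta-\eta|\,\big(\delta+|\theta-\eta|+|t|\big).$$
By (3.7) and (3.8),
$$|I_0-A(\theta_0)\varrho(\theta_0)^m|\le C(\delta+N^{-1/2}),$$
with $C$ independent of $\delta$. Fix $\delta$ so small that $|I_0|\ge A(\theta_0)/2$ for all large $N$. From now on, constants may depend on $\delta$.

*Step 3: annihilation of the neurons.* Each neuron $\sigma(w\cdot x+c')$ of $g$ with $w\neq0$ has two representations $w=b\theta$, namely $(b,\theta)=\pm(|w|,w/|w|)$. Apply Lemma 3.1 to all resulting directions $\theta$, with the corresponding polynomials $Q(bt+c')$. For both values of $\kappa$ we obtain
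$$\int_S\int_{-1}^1(1-U)\,dt\,d\theta\le CnN^{-\kappa}.\tag{3.10}$$
Define
$$T:=\partial_t^m(FU),\qquad\tau(\theta,t):=T(\theta,t)+T(-\theta,-t).$$

The moments of $\tau$ of order $j<4M$ vanish, since $U$ has degree at most $2M$ in $t$. For $j\ge4M$, the $j$th moment is a polynomial of degree at most $3M$ in $\theta$, and it has the parity of $j$. Multiplying its monomials by powers of $|\theta|^2$ makes it homogeneous of degree $j$. The range theorem therefore yields a function $\nu$ with (3.1) and (3.2).

For either representation of a neuron, write $U(\theta,t)=Q(bt+c')V(t)$ with $\deg V\le2M$. Then
$$\int\sigma(bt+c')T(\theta,t)\,dt=(-b)^m\int P(bt+c')V(t)F(\theta,t)\,dt=0,$$
provided that $N$ is so large that $\deg P<4M$. If $Q=0$, then $T(\theta,\cdot)$ itself vanishes. By (3.1), the integral of the neuron against $\nu$ is the sum of these two expressions. Neurons with $w=0$ are constant, and $\int\nu=0$. Hence $\int g\nu=0$.

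Bernstein's inequality gives $|\partial_t^jU|\le C_jN^j$ for $|t|\le1/2$. With (3.9), this yields $|\partial_t^j\tau|\le C_jN^{m+j}$. Inserting $|s|^{d-1}\le N^{d-1}+N^{-d-1}s^{2d}$ into (3.2), we get
$$\|\nu\|_2\le C_1N^{m+(d-1)/2}.\tag{3.11}$$

*Step 4: other frequencies.* We claim that
$$\Big|\int\chi_\eta(t)U(\theta,t)e^{iyt}\,dt\Big|\le C_j|y|^{-j}\quad\text{for }|y|\ge N/4\text{ and all }j.\tag{3.12}$$
The function $U(\theta,\cdot)$ is a linear combination of the $4M+1$ functions $e^{il\arccos t}$, $|l|\le2M$, with coefficients of modulus at most one. We have $|l/y|\le1/5$. On $[-1/2,1/2]$, the phase $t+(l/y)\arccos t$ therefore has first derivative at least $1/2$ and uniformly bounded derivatives of every order. Repeated integration by parts bounds each term by $C_j|y|^{-j-1}$. Summation proves (3.12).

By (3.1) and (3.4),
$$\int H_{N'}\nu=N'^{(d-1)/2}\int_SA(\theta)e^{iN'\gamma(\theta)}\Big[\hat T\big(\theta,N'\varrho(\theta)\big)+\hat T\big(-\theta,-N'\varrho(\theta)\big)\Big]d\theta,\tag{3.13}$$
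where $\hat T(\theta,s)=(-is)^m\int FUe^{ist}dt$. Inserting the definition of $F$ leads to integrals (3.12) with $y=s-N\varrho(\eta)$.

In the second term of (3.13) we always have $|y|\ge N+N'$. In the first term, $1\le\varrho\le3/2$ gives $|y|\ge\max\{N,N'\}/4$ whenever $N'\notin(N/2,2N)$. Since $j$ is arbitrary, (3.6) follows.

*Step 5: resonance.* For $N'=N$, the second term of (3.13) is still $O(N^{-j})$ for every $j$. The first term equals $N^{(d-1)/2}(-iN)^mI$, where $I$ is obtained from $I_0$ by replacing $F$ with $FU$. By (3.9) and (3.10),
$$|I-I_0|\le CnN^{-\kappa}.$$
If $n\le cN^\kappa$ with $c$ small enough, then $|I|\ge A(\theta_0)/4$. Dividing $\nu$ by the right side of (3.11) and decreasing $c$ gives (3.5). The estimate (3.6) is preserved. $\square$

The case $\kappa=d-1$ is in the spirit of known lower bounds for ridge functions, in particular those for radial functions in [4, 15]. The additional factor $N$ in the case $\kappa=d$ is what separates the activation functions.

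## 4 Sharpness and Separation

We need resonance elements that are uniformly bounded and whose frequencies lie on the cubic of Lemma 2.1. Let $v^0:=(1,0,\dots,0)\in\mathbb R^{d-1}$. Choose a smooth function $\psi_0\ge0$ with $\psi_0(0)>0$, supported in a small subinterval of $(-1/2,1/2)$. Put $\psi(v):=\prod_j\psi_0(v_j-v_j^0)$ and
$$h_N(x):=2N^{(d-1)/2}\int_{\mathbb R^{d-1}}\psi(v)\cos\Big(N\big(\xi(v)\cdot x+5|v-v^0|^2\big)\Big)\,dv.\tag{4.1}$$

**Lemma 4.1.** If the support of $\psi_0$ is small enough, the following statements hold for all $N\ge1$.

(a) $\|\partial^\alpha h_N\|_{L^\infty(\Omega)}\le C_\alpha N^{|\alpha|}$ for every multi-index $\alpha$.

(b) $h_N$ has the form (3.4), with functions $A,\gamma,\varrho$ that satisfy (3.3) and do not depend on $N$.

(c) For each integer $L\ge C_0N$, some real linear combination of $L^{d-1}$ real exponentials has uniform distance at most $CN^{(d-1)/2}2^{-L/2}$ from $h_N$ on $\Omega$.

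*Proof.* (a) Write the cosine as the real part of an exponential. Then the integral in (4.1), and each of its derivatives in $x$, factors into $d-1$ univariate oscillatory integrals. For $x\in\Omega$, the phase of the first has second derivative $10+6v_1x_d\ge1$. The other phases have second derivative $10$. By van der Corput's lemma [19, Chapter VIII, §1.2],
$$\Big|\int a(v)e^{iN\phi(v)}dv\Big|\le CN^{-1/2}\big(\|a\|_\infty+\|a'\|_1\big)$$
whenever $\phi''\ge1$ on an interval containing the support of $a$. This proves (a).

(b) We have $\det(\partial_1\xi,\dots,\partial_{d-1}\xi,\xi)=-2v_1^3$. Hence $v\mapsto\theta=\xi(v)/|\xi(v)|$ maps a neighborhood of $v^0$ diffeomorphically onto a neighborhood of $\theta_0:=\xi(v^0)/\sqrt2$ in $S$.

On this neighborhood put $\varrho:=|\xi(v)|$ and $\gamma:=5|v-v^0|^2$, and let $A$ be $\psi$ times the Jacobian factor. Then $\nabla_S\gamma(\theta_0)=0$, and $1<\varrho<3/2$ near $\theta_0$. Extend $A$ and $\varrho$ as even functions, and $\gamma$ as an odd function, to the antipodal neighborhood. This accounts for the complex conjugate term of the cosine. Finally, extend $A$ by zero, and extend $\varrho$ and $\gamma$ smoothly to $S$, keeping $1\le\varrho\le3/2$.

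(c) Integrate the interpolants from Lemma 2.1 and take real parts. $\square$

Goebbels [5] condenses resonance elements by a gliding hump argument, which gives lower bounds along a subsequence. Estimate (3.6) allows us to use a dyadic series, and so the bounds hold for every $n$.

**Theorem 4.1 (Separation of Activation Functions).** Let $d\ge2$ and $\beta>0$. The function
$$f_\beta:=\sum_{l=1}^\infty2^{-l\beta}h_{2^l}$$
belongs to $\operatorname{Lip}\beta$. For $2\le p\le\infty$ and all $n\in\mathbb N$:

(a) $E(\Phi_{n,\sigma},f_\beta)_p\le Cn^{-\beta/(d-1)}$ if $\sigma$ is locally nearly exponential.

(b) $E(\Phi_{n,\sigma},f_\beta)_p\ge cn^{-\beta/(d-1)}$ for every activation function $\sigma$.

(c) $E(\Phi_{n,\sigma},f_\beta)_p\ge cn^{-\beta/d}$ if $\sigma$ is of rational type.

The function $f_\beta$ does not depend on $\sigma$ or $p$. The constants may depend on $d$, $\beta$ and $\sigma$.

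*Proof.* By Lemma 4.1(a), the series converges uniformly on $\Omega$. For $r>\beta$,
$$\omega_r(f_\beta,\delta)\le C\sum_{l\ge1}2^{-l\beta}\min\{1,(2^l\delta)^r\}\le C\delta^\beta.$$
It suffices to prove (a) for $p=\infty$, and (b) and (c) for $p=2$.

For (a), fix $k\in\mathbb N$. For each $l\le k$, apply Lemma 4.1(c) to $h_{2^l}$ with $L_l:=\lceil C_02^{(k+l)/2}\rceil$. The total number of exponentials is
$$\sum_{l\le k}L_l^{d-1}\le C2^{k(d-1)}.$$
Since $L_l\ge2^{k/2}$, the sum of the errors is $O(2^{-k\beta})$. The terms with $l>k$ also contribute $O(2^{-k\beta})$. Passing from exponentials to neurons costs one more neuron. For large $n$, choose the largest $k$ for which at most $n$ neurons are needed. This proves (a), after the constant is increased to cover small $n$.

For (b) and (c), let $\kappa$ be $d-1$ or $d$, respectively. Let $N\ge2$ be a power of two with $N\ge N_0$ and $n\le cN^\kappa$. Given $g\in\Phi_{n,\sigma}$, take $\nu$ from Theorem 3.1. Using (3.6) with $j\ge\beta+1$, we get
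$$\|f_\beta-g\|_2\ge\Big|\int f_\beta\nu\Big|\ge cN^{-\beta}-C\sum_{2^l\ne N}2^{-l\beta}N^{-\beta-1}\ge\frac c2N^{-\beta},$$
after increasing $N_0$. The smallest admissible $N$ satisfies $N\le Cn^{1/\kappa}$. $\square$

The ratio of the two exponents is largest for two inputs. That case carries over to all higher dimensions.

**Corollary 4.1 (Quadratic Gap).** Let $d\ge2$, and let $\sigma$ be locally nearly exponential.

(a) For every $\beta>0$ there is $f\in\operatorname{Lip}\beta$ such that
$$E(\Phi_{n,\sigma},f)_p\asymp n^{-\beta}\qquad\text{and}\qquad E(\Phi_{n,\tilde\sigma},f)_p\ge cn^{-\beta/2}$$
for $2\le p\le\infty$ and every $\tilde\sigma$ of rational type.

(b) There are networks $g_n\in\Phi_{n,\sigma}$ with $|g_n|\le1$ on $\Omega$ and the following property. For every $\tilde\sigma$ of rational type there is $c>0$ such that, for all large $n$,
$$E(\Phi_{n',\tilde\sigma},g_n)_2\ge c\quad\text{whenever }n'\le cn^2.$$

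*Proof.* First let $d=2$. Part (a) is Theorem 4.1. For (b), put $N:=(n-1)/C_0$. By Lemma 4.1(c) with $L=n-1$, the uniform distance from $h_N$ to $\Phi_{n,\sigma}$ tends to zero. By (3.5), its $L^2$ distance to $\Phi_{n',\tilde\sigma}$ is at least $c$ for $n'\le cN^2$. The functions $h_N$ are uniformly bounded. Dividing their approximants by a fixed constant gives $g_n$.

For $d>2$, regard these functions as functions of $(x_1,x_2)$ on $\Omega$. Fixing $x_3,\dots,x_d$ turns any network into a network with two inputs and the same number of neurons. The lower bounds follow by Fubini's theorem. $\square$

**Corollary 4.2 (Inverse Tangent).** Let $\sigma$ be the inverse tangent, or a non-polynomial rational function without real poles. For $d\ge2$, $\beta>0$ and $2\le p\le\infty$,
$$E(\Phi_{n,\sigma},f_\beta)_p\asymp n^{-\beta/d}.$$
Thus (1.2) is sharp on $\operatorname{Lip}\beta$ for these activation functions, without a logarithmic factor.

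*Proof.* Combine (1.2) with Theorem 4.1(c). $\square$

The gap also occurs for classical functions. For $a\in L^1(S)$, the Herglotz wave
$$u_{N,a}(x):=\int_Sa(\theta)e^{iN\theta\cdot x}\,d\theta$$
solves the Helmholtz equation $\Delta u+N^2u=0$. The constant density $a=N^{(d-1)/2}$ gives a real radial solution $u_N$. It satisfies $\|u_N\|_{L^2(\Omega)}\le C$, by the standard estimate $|u_N(x)|\le C|x|^{-(d-1)/2}$. For $d=2$ it is the Bessel function $\sqrt N J_0(N|x|)$.

**Corollary 4.3 (Helmholtz Equation).** Let $d\ge2$.

(a) Let $\sigma$ be locally nearly exponential, $q>0$ and $N\ge2$. Every real-valued Herglotz wave satisfies
$$E(\Phi_{n,\sigma},u_{N,a})_\infty\le N^{-q}\|a\|_{L^1(S)}\quad\text{for }n\ge C_qN^{d-1}\ln N.$$

(b) For every $\sigma$ and all large $N$, one has $E(\Phi_{n,\sigma},u_N)_2\ge c$ for $n\le cN^{d-1}$. If $\sigma$ is of rational type, this holds for $n\le cN^d$.

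*Proof.* The distance to a linear space is a continuous seminorm. So Lemma 2.2 can be integrated against $a$, and taking real parts gives (a). Part (b) is (3.5) with $A=\varrho=1$ and $\gamma=0$. $\square$

## 5 Conclusions

For $d\ge2$ and $2\le p\le\infty$, the convergence order of an individual function depends on the activation function by a power of $n$. This remains true if splines of arbitrarily high degree are admitted, and it is true among analytic sigmoid functions. Consequently, no single equivalence theorem can describe the approximation classes of both families.

For ELU, softplus, SiLU and GELU, the quotient $\sigma(bt)/b$ tends uniformly to the ReLU function as $b\to\infty$. These four activations are therefore never worse than ReLU in the sense of best approximation. By Corollary 4.1, they are sometimes quadratically better.

In two variables, exponential sums cannot give a larger gap away from the boundary. Borwein and Erdélyi [1] proved that a univariate sum $g$ of $n$ real exponentials satisfies
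$$|g'(t)|\le\frac{2n-1}{1-|t|}\,\|g\|_{L^\infty[-1,1]},\qquad |t|<1.$$
A bivariate sum bounded by one on $\Omega$ thus has Lipschitz constant $O(n)$ on $[-1/2,1/2]^2$. By (1.2), $O(n^2)$ inverse tangent neurons approximate it there to any fixed accuracy. The test functions of Theorem 3.1 are supported in that square, so the two bounds match. We do not know whether general logistic networks allow a larger gap.

The upper bounds rely on cancellation between very large outer weights. They concern best approximation and do not describe what a learning algorithm will find. The lower bounds do not cover $p<2$, and the softsign function is not covered by either family. Finally, $f_\beta$ is an easy function for logistic networks. The logarithmic gap in their worst case order on $\operatorname{Lip}\beta$, left open in [5, 10], is not settled here.
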